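# Iteration complexity of gradient projection on the convex hull of a random point set

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex function with Lipschitz gradient is minimized on the convex hull of $m$ points in $R^n$ by gradient projection in barycentric coordinates, with the line search of Botkin and Stoer. We study how the number of iterations needed for a small accuracy $\varepsilon$ grows with $m$, for fixed $n\ge2$ and the worst objective and starting point. For arbitrary points in a cube the worst order is $m/\varepsilon$. For independent random points with bounded densities on the cube it is $O(m^{2/3}/\varepsilon)$ with high probability. This order is attained by a nearly uniform distribution depending on $m$. A constant step length needs order $m/\varepsilon$ or more even for uniform points. Under Gaussian perturbations of fixed variance only powers of $\log m$ remain. If the objective is also strongly convex and has a Gaussian translation, the same holds for a linear rate of convergence.

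**Keywords** Gradient projection · Barycentric coordinates · Line search · Smoothed analysis

## 1 Formulation of the problem

Let $P$ be the convex hull of $m\ge2$ points $z^1,\dots,z^m\in R^n$, which form the columns of a matrix $Z$, and let $D>0$ be an upper bound for the diameter of $P$. Let $f$ be convex with an $L$-Lipschitz gradient. Minimizing $f$ on $P$ amounts to the problem

$$\text{minimize } g(\alpha):=f(Z\alpha)\quad\text{on }\Lambda:=\Big\{\alpha\in R^m:\alpha\ge0,\ \sum_i\alpha_i=1\Big\}.\tag{1}$$

We write $\Lambda^*$ for its solution set and $\Delta(\alpha):=g(\alpha)-\min_\Lambda g$.

The projection $p=p(\alpha,h)$ of a vector $-h$ onto the tangent cone of $\Lambda$ at $\alpha$ has the components

$$p_i=\tau-h_i\ \text{ if }\alpha_i>0,\qquad p_i=(\tau-h_i)_+\ \text{ if }\alpha_i=0,\tag{2}$$

where $\tau$ is determined by $\sum_ip_i=0$. Like every projection onto a convex cone, it satisfies

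$$\langle h,p\rangle=-|p|^2,\qquad\langle h,\alpha-\beta\rangle\le|p|\,|\alpha-\beta|\quad(\beta\in\Lambda).\tag{3}$$

Botkin and Stoer (2005) compute this direction in $O(m\log m)$ operations and use it in the following method. It is their Algorithm 2, with $p$ left unnormalized and the case $p=0$ spelled out.

**Algorithm**

*Step 0:* Take $\alpha^0\in\Lambda$ and $k:=0$.

*Step 1:* Put $h:=\nabla g(\alpha^k)$ and $\beta:=\alpha^k$.

*Step 2:* Put $p:=p(\beta,h)$. If $p=0$, go to Step 4.

*Step 3:* Replace $\beta$ by a minimizer of $g$ on the segment $\Lambda\cap\{\beta+\lambda p:\lambda\ge0\}$. If this is the far end of the segment, go to Step 2.

*Step 4:* Put $\alpha^{k+1}:=\beta$, increase $k$ by one, and go to Step 1.

Within one iteration, only components with $h_i>\tau$ can reach zero. When they do, $\tau$ decreases, so they stay at zero. Hence $\beta$ moves along the projection arc

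$$\alpha_i(\lambda)=\big(\alpha_i^k-\lambda h_i+T(\lambda)\big)_+,\qquad\lambda\ge0.\tag{4}$$

The function $T$ is determined by $\sum_i\alpha_i(\lambda)=1$. It is concave, and its right derivative is the current $\tau$. The objective does not increase on the traversed part of the arc, and at the end

$$\langle\nabla g(\alpha^{k+1}),\,p(\alpha^{k+1},h)\rangle\ge0.\tag{5}$$

The cost of an iteration is well understood. But for uniform random points in the cube of $R^{20}$, Botkin and Stoer report 79 iterations at $m=100$ and 566 at $m=2000$, with the same $f$. We ask: *how does the number of iterations grow with the number of points?*

Convergence of such methods was studied by Calamai and Moré (1987). The usual rates, for instance those of Beck and Teboulle (2009) and, for searches along the arc, Mortagy et al. (2020), involve the Lipschitz constant of $\nabla g$. This constant is of order $m$ even for random points, which leads to $O(m/\varepsilon)$ iterations. The step schedule of Bok and Altschuler (2024) gives $O((m/\varepsilon)^{0.787})$. Chizat (2021) treats a continuum of points, with constant steps and a diffuse initial measure, and obtains rates slower than $1/k$ for Euclidean updates.

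Other methods behave differently. Momentum gives $O(\sqrt{m/\varepsilon})$, and the Frank–Wolfe bound does not contain $m$ (Jaggi 2013). Our subject is what the line search alone achieves.

In section 2 we replace $m$ in the usual bound by a number $\nu$ that measures how many points a halfspace can cut off at small depth. Section 3 estimates $\nu$ in the two standard models of smoothed analysis: bounded densities (Beier and Vöcking 2006) and Gaussian perturbations (Spielman and Teng 2004). Section 4 gives lower bounds.

The main result follows from Theorems 1, 2 and 4. Fix $n\ge2$ and $L=1$, let $\varepsilon\le1/25$, and let $m$ be large. Draw the points independently from a cube, with densities at most $\phi\ge2$ times the uniform one. For the worst such densities, objective and starting point, the number of iterations is, with high probability, of exact order

$$\min\{m,\ (\phi m)^{2/3}\}\,/\,\varepsilon .$$

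Below, $C$ and $c$ denote positive absolute constants, not always the same.

## 2 An estimate for the projected direction

For $W\subset R^n$ let $N(W):=\#\{i:z^i\in W\}$. For an open halfspace $H$ with $N(H)\ge1$, let $d(H)$ be the root mean square of the distances of these $N(H)$ points from $\partial H$. Define

$$\nu:=\sup_H\ \min\{N(H),\ D^2/d(H)^2\}.\tag{6}$$

Then $1\le\nu\le m$. This number controls the slope of $f$ in the direction $Zp$.

**Proposition 1** *Let $\alpha\in\Lambda$, $u\in R^n$ and $p=p(\alpha,Z^Tu)$. Then*

$$|p|^2\ \ge\ \frac{\min\{|p|,\,D|u|\}}{D\sqrt\nu}\,|Zp|.$$

*Proof* Assume $p\ne0$. By (2), $p_i>0$ exactly when $z^i$ lies in $H:=\{z:\langle u,z\rangle<\tau\}$, and then $p_i=|u|\operatorname{dist}(z^i,\partial H)$. Write $N=N(H)$ and $d=d(H)$. Since $\sum_ip_i=0$,

$$|Zp|\le D\sum_i(p_i)_+\le D\sqrt N\,|p|,\qquad |p|\ge\sqrt N\,|u|\,d .$$

Thus $D|p|^2\ge|Zp|\max\{|p|/\sqrt N,\ |u|d\}$. By (6), either $N\le\nu$ or $d\ge D/\sqrt\nu$. □

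**Proposition 2** *Let $\Delta:=\Delta(\alpha^k)>0$ and $u:=\nabla f(Z\alpha^k)$. Suppose that $\operatorname{dist}(\beta,\Lambda^*)\le R$ for all $\beta\in\Lambda$ with $g(\beta)\le g(\alpha^k)$. Then*

$$g(\alpha^k)-g(\alpha^{k+1})\ge\min\Big\{\frac\Delta4,\ \frac{\psi^2}{2L}\Big\},\qquad\psi:=\frac{\min\{\Delta/(2R),\ D|u|\}}{D\sqrt\nu}.$$

*Proof* Parametrize the arc by $G=\langle h,\alpha^k-\beta\rangle$, so that $dG/d\lambda=|p|^2$. Put $G_0:=\min\{\Delta/2,\psi^2/L\}$.

Consider a traversed point $\beta$ with $G\le G_0$, and let $\beta^*$ be the nearest point of $\Lambda^*$. Convexity gives $\langle h,\beta-\beta^*\rangle\ge\Delta-G\ge\Delta/2$. By (3), $p=p(\beta,h)$ has length at least $\Delta/(2R)$, and Proposition 1 yields $|Zp|\le|p|^2/\psi$. Integration gives $|Z\beta-Z\alpha^k|\le G/\psi$. Hence the right derivative of $g$ satisfies

$$\frac{dg}{dG}=-1+\frac{\langle\nabla f(Z\beta)-u,\,Zp\rangle}{|p|^2}\le-1+\frac{LG}{\psi^2}.$$

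This is negative for $G<G_0$, so by (5) the iteration cannot end before $G=G_0$. Integrating up to $G_0$ gives a decrease of at least $G_0/2$. □

**Theorem 1** (a) *For every starting point and every $k\ge1$,*

$$\Delta(\alpha^k)\le16\,\nu LD^2/k .$$

(b) *Let $f$ be $\mu$-strongly convex with minimizer $x^*$ on $P$. Suppose that, for some $K\ge1/D$,*

$$\operatorname{dist}(\alpha,\Lambda^*)\le K|Z\alpha-x^*|\qquad(\alpha\in\Lambda).\tag{7}$$

*Then $\Delta(\alpha^{k+1})\le\big(1-\mu/(16\nu LK^2D^2)\big)\Delta(\alpha^k)$ for all $k$.*

*Proof* (a) Write $\Delta_k=\Delta(\alpha^k)$. Let $u=\nabla f(Z\alpha^0)$ and $p=p(\alpha^1,Z^Tu)$. By (3) and (5), $|p|^2\le LD|Zp|$, so Proposition 1 gives $\min\{|p|,D|u|\}\le\sqrt\nu LD^2$. For a minimizer $x^*$ of $f$ on $P$ we obtain

$$\Delta_1\le\langle u,Z\alpha^1-x^*\rangle+LD^2\le\sqrt2\min\{|p|,D|u|\}+LD^2\le3\nu LD^2 .$$

For $k\ge1$ apply Proposition 2 with $R=\sqrt2$. Since $D|\nabla f(Z\alpha^k)|\ge\Delta_k$ and $\Delta_k\le3\nu LD^2$, it gives $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(16\nu LD^2)$. So $1/\Delta_k$ grows by at least $1/(16\nu LD^2)$ per iteration.

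(b) Apply Proposition 2 with $R=K\sqrt{2\Delta/\mu}$, using $|u|\ge\sqrt{2\mu\Delta}$. □

## 3 Random point sets

From now on the $z^i$ are independent, though not necessarily identically distributed. Let $\bar N(W)$ be the expectation of $N(W)$, and let $0<\eta<1/4$. We need a standard estimate, proved by the symmetrization of Vapnik and Chervonenkis (1971).

**Proposition 3** *Let $q:=Cn\log(m/\eta)$ with $C$ large enough. With probability at least $1-\eta$, all halfspaces and slabs $W$ satisfy*

$$N(W)\le8\bar N(W)+q,\qquad\bar N(W)\le8N(W)+q.\tag{8}$$

*Proof* Let $N'$ count the points of an independent copy of the sample. If $W$ violates the first inequality, Markov's inequality gives $N'\le2\bar N$ with probability at least $1/2$. If it violates the second, Chebyshev's inequality gives $N'\ge\bar N/2$ with probability at least $1/2$. In both cases

$$|N-N'|\ge\tfrac35(N+N'),\qquad N+N'\ge q/2 .$$

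Now condition on the $2m$ points and exchange each point with its copy at random. For a fixed $W$ the last event has probability at most $2e^{-9q/100}$, by Hoeffding's inequality. Halfspaces and slabs cut out at most $(2m+1)^{2n+2}$ subsets of $2m$ points. So (8) fails with probability at most $4(2m+1)^{2n+2}e^{-9q/100}\le\eta$. □

**Theorem 2** (a) *Let each $z^i$ have a density on $[-1,1]^n$ bounded by $\phi2^{-n}$, and take $D=2\sqrt n$. With probability at least $1-\eta$,*

$$\nu\le C\big((n\phi m)^{2/3}+n\log(m/\eta)\big).$$

(b) *Let each $z^i$ be Gaussian with covariance $\sigma^2I$ and mean in the unit ball. Put $\ell:=\sqrt{2\log(m/\eta)}$ and $D:=2+2\sigma(\sqrt n+\ell)$. With probability at least $1-2\eta$, the diameter of $P$ is at most $D$ and*

$$\nu\le C(\sigma^{-2}+n+\ell^2)\,\ell^2 .$$

On these events, Theorem 1(a) applies to all objectives and starting points at once.

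*Proof* Assume (8), and let $H$ be an open halfspace with $N(H)\ge1$.

(a) Let $v$ be the minimum in (6), so that $d(H)\le D/\sqrt v$. At least $\frac34N(H)$ points lie in a slab of width $2d(H)$. A unit normal has a coordinate of modulus at least $1/\sqrt n$, so this slab contains each $z^i$ with probability at most $\phi\sqrt n\,d(H)$. By (8),

$$\tfrac34v\le16\,n\phi m/\sqrt v+q,$$

which implies the claim.

(b) The diameter bound fails with probability at most $me^{-\ell^2/2}=\eta$, by Gaussian concentration. Let $\Phi$ be the standard normal distribution function. For $x\ge-\ell$ we have $\Phi'(x)/\Phi(x)\le\ell+1/\ell\le2\ell$, and for $x<-\ell$ we have $\Phi'(x)\le\eta/m$. Therefore

$$\log(\Phi+\eta/m)\ \text{ is Lipschitz with constant }2\ell.\tag{9}$$

Let $H'$ consist of the points of $H$ at depth greater than $\sigma/(2\ell)$. By (9), $\bar N(H)\le3(\bar N(H')+1)$, so (8) gives $N(H)\le C(N(H')+q)$. Hence either $N(H)\le Cq$ or $N(H')\ge cN(H)$. In the second case $d(H)\ge c\sigma/\ell$. Thus $\nu\le C(q+D^2\ell^2/\sigma^2)$. □

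We next obtain a linear rate. The global condition numbers used for Frank–Wolfe methods can be exponentially bad for Gaussian points (Rademacher and Shu 2020; for recent smoothed results on those methods see also arXiv:2612.49211). Instead we estimate an error bound at the solution. Anagnostides and Sandholm (2024) did this for matrix games and obtained bounds polynomial in both dimensions of the matrix. Here a counting argument as in Gärtner and Welzl (2001), together with Theorem 2, removes all powers of $m$.

**Theorem 3** *In the setting of Theorem 2(b), let $f(x)=f_0(x-x^c)$. Here $f_0$ is a fixed $\mu$-strongly convex function with $L$-Lipschitz gradient and minimizer $0$, and $x^c$ is Gaussian with covariance $\sigma^2I$, independent of the points. Then there is a number $M$, polynomial in $n$, $\log m$, $1/\sigma$, $1/\eta$ and $L/\mu$, such that with probability at least $1-4\eta$*

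$$\Delta(\alpha^k)\le(1-1/M)^k\Delta(\alpha^0)\qquad\text{for all }\alpha^0\text{ and }k .$$

The choice $f_0(x)=|x|^2$ gives the projection of $x^c$ onto $P$.

*Proof* Put $w:=\eta\sigma/(18\ell n^{3/2})$. Let $y^j$ minimize $f$ on the hull of the points other than $z^j$. Put $u^j:=\nabla f(y^j)$ and $H_j:=\{z:\langle u^j,z-y^j\rangle<0\}$. We first show that each of the following statements fails with probability at most $\eta$:

$$\operatorname{dist}(x^c,\partial P)\ge w;\qquad\operatorname{dist}(z^j,\partial H_j)\ge w\ \text{ for all }j\text{ with }u^j\ne0.\tag{10}$$

Suppose the first fails. Then $x^c$ lies in the open $w$-neighbourhood $U$ of $P$. Considering a supporting hyperplane at the nearest boundary point shows that a move of length $2\sqrt n\,w$ in one of the $2n$ signed coordinate directions takes $x^c$ out of $U$. Since $U$ is convex, on each line of that direction such points form an interval of length at most $2\sqrt n\,w$. The probability is therefore at most $2n^{3/2}w/\sigma\le\eta$.

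For the second statement, $H_j$ is independent of $z^j$. By (9), the index $j$ violates it with probability at most

$$(6\ell w/\sigma)\big(\Pr\{z^j\in H_j\}+\eta/m\big).$$

If $z^j\in H_j$, then $y^j$ is not optimal on $P$, so every representation of $x^*$ uses $z^j$. By Carathéodory's theorem this holds for at most $n+1$ indices. Summation gives the bound $6\ell w(n+2)/\sigma\le\eta$.

Now assume (10) and the conclusions of Theorem 2(b). Put

$$u:=\nabla f(x^*),\quad S:=\{i:\langle u,z^i-x^*\rangle=0\},\quad F:=\operatorname{co}\{z^i:i\in S\},\quad r:=\frac{w^2}{2D}\Big(\frac\mu L\Big)^{3/2}.$$

We claim that $F$ contains the ball of radius $r$ about $x^*$ in its affine hull. This is clear if $|S|=1$. If $x^c\in P$, then $x^*=x^c$ and $F=P$, and it follows from (10).

Otherwise all $|u^j|\ge\mu w$. Let $j\in S$, and let $d_j$ be the distance from $x^*$ to $\operatorname{co}\{z^i:i\in S\setminus\{j\}\}$. Comparison with the nearest point of this set gives

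$$\langle u,y^j-x^*\rangle+\tfrac\mu2|y^j-x^*|^2\le f(y^j)-f(x^*)\le\tfrac L2d_j^2 .$$

Both terms on the left are nonnegative. Consequently

$$\mu w^2\le|\langle u^j,z^j-y^j\rangle|\le D|u^j-u|+\langle u,y^j-x^*\rangle\le2LD\sqrt{L/\mu}\;d_j,$$

that is, $d_j\ge r$. Every proper face of $F$ omits some $z^j$ with $j\in S$, so the claim follows.

Let $x=Z\alpha$. For $j\notin S$ we have $y^j=x^*$, so (10) gives $\sum_{j\notin S}\alpha_j\le|x-x^*|/w$. Transfer this weight to one index of $S$. The resulting point $x'\in F$ satisfies $|x'-x^*|\le(1+D/w)|x-x^*|$. By the claim, $x^*$ is a convex combination of $x'$ and a point of $F$, the latter with weight at most $|x'-x^*|/r$. Hence (7) holds with

$$K:=\frac{5D}{wr}\ge\sqrt2\Big(\frac1w+\frac{1+D/w}r\Big).$$

Theorem 1(b) now applies, with $16\nu LK^2D^2/\mu=C\nu(L/\mu)^4(D/w)^6$. Theorem 2(b) bounds this by a polynomial as stated. □

## 4 Examples of slow convergence

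The lower bound rests on a two-step zigzag, familiar from unconstrained steepest descent (Akaike 1959). Here one point carries a large weight that has to be removed. Each line search is cut short by a tiny weight that passes back and forth between two large groups of points.

Let $n\ge2$, let $\delta$ be a sufficiently small absolute constant, and let $0<\xi\le\delta^3$. On the cube $[-1,1]^n$ introduce the coordinates

$$s=x_1,\qquad t=(x_2+1)/\xi-2 .$$

A point set in the cube is called a *$\xi$-configuration* if it has three properties. First, it contains the following groups, with errors at most $\delta^3$ in $s$ and $t$ and relative errors at most $\delta^3$ in the sizes.

| Index set | $(s,t)$ | Size |
|---|---|---|
| $A_1$ | $(1,\ 1/2)$ | $\frac43\xi^{-2}$ |
| $B_1$ | $(-1,\ 1/2)$ | $\frac43\xi^{-2}$ |
| $A_2$ | $(\delta^2,\ \delta^2/2)$ | $\delta^{-3}\xi^{-2}$ |
| $B_2$ | $(-\delta^2,\ \delta^2/2)$ | $\delta^{-3}\xi^{-2}$ |
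| $Q_0$ | $(0,\ -1)$ | $\xi^{-1}$ |

Second, all other points have $t\ge2$. Third, one of them, say $z^1$, satisfies $|z^1_1|,|z^1_2|\le\delta^3$. Put $A=A_1\cup A_2$, $B=B_1\cup B_2$ and $Q=Q_0\cup\{1\}$.

**Proposition 4** *For every $\xi$-configuration and every $0<\varepsilon\le1/25$ there are a convex quadratic $f$ with $L\le1$ and a point $\alpha^0$ such that $\Delta(\alpha^k)>\varepsilon$ for all $k\le1/(1000\,\varepsilon\xi^2)$.*

*Proof* All $O$-constants in this proof are independent of $\delta$, $\xi$ and $\varepsilon$. For affine functions $a,b$ write $a_i=a(z^i)$ and

$$[a,b]_S:=\sum_{i\in S}(a_i-\bar a_S)\,b_i,$$

where $\bar a_S$ is the mean over $S$. This form is symmetric and unchanged by adding constants.

*Two affine functions.* We choose $a=t-\kappa_1s-\tau_1$ and $b=t+\kappa_2s-\tau_2$ so that

$$[a,b]_{A\cup Q}=[a,b]_{B\cup Q}=0,\tag{11}$$

$$\sum_{A\cup Q}a_i=\sum_Bb_i,\qquad\sum_{B\cup Q}b_i=\sum_Aa_i.\tag{12}$$

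On $A\cup Q$, the numbers $\xi^2[t,t]$, $\xi^2[s,t]$, $\xi^2[s,s]$ equal $\frac43,\frac23,\frac43$ up to $O(\delta)$; only $A_1$ and $z^1$ contribute to the main terms. On $B\cup Q$ the middle number changes sign. Thus (11) is a linear system for $\kappa_2-\kappa_1$ and $\kappa_1\kappa_2$, with coefficients within $O(\delta)$ of

$$\tfrac43\pm\tfrac23(\kappa_2-\kappa_1)-\tfrac43\kappa_1\kappa_2=0 .$$

It has a solution with $\kappa_1,\kappa_2=1+O(\delta)$.

The sum of the equations (12) is $\sum_Q(a_i+b_i)=0$. It determines $\tau_1+\tau_2=O(\delta^3)$, because $s$ and $t$ have means $O(\delta^3)$ on $Q$. The first equation reads

$$|A\cup Q|\tau_1-|B|\tau_2=\sum_{A\cup Q}(t_i-\kappa_1s_i)-\sum_B(t_i+\kappa_2s_i)=O(\xi^{-2}),$$

since the main terms $-\frac12\delta^{-1}\xi^{-2}$ of the two sums cancel. Hence (12) has a solution with $\tau_1,\tau_2=O(\delta^3)$. Up to relative errors $O(\delta)$, the values are as follows.

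| | $A_1$ | $B_1$ | $A_2$ | $B_2$ | $Q_0$ | $z^1$ |
|---|---|---|---|---|---|---|
| $a$ | $-1/2$ | $3/2$ | $-\delta^2/2$ | $3\delta^2/2$ | $-1$ | $1/\xi$ |
| $b$ | $3/2$ | $-1/2$ | $3\delta^2/2$ | $-\delta^2/2$ | $-1$ | $1/\xi$ |

At all other points $a,b\ge1/2$.

Next define $e:=\rho b-a$, where $\rho$ is determined by

$$\sum_Q(a_i+b_i)\,e_i=0.\tag{13}$$

We have $a_i-b_i=O(\delta^3)$ on $Q$ and $\sum_Q(a_i+b_i)b_i=(2+O(\delta))\xi^{-2}$. Therefore $\rho=1+O(\delta^3\xi)$ and

$$e(x)=(2+O(\delta))\,x_1+O(\delta^3)\,x_2+O(\delta^3).$$

*The iterates and the objective.* Put $\zeta=25\varepsilon$, $\gamma=2\zeta\xi^3$ and $k_0=\lfloor1/(16\zeta\xi^2)\rfloor$. Let $\alpha^0_1=1/2$ and $\alpha^0_i=-\gamma b_i$ on $B$. The weight on $B$ is $O(\xi/\delta)$. Spread the remaining weight evenly over $Q_0$. For $k<k_0$ define

$$\alpha_i^{k+1}=(\alpha_i^k-\gamma a_i)_+\ \ (k\text{ even}),\qquad\alpha_i^{k+1}=(\alpha_i^k-\gamma b_i)_+\ \ (k\text{ odd}).\tag{14}$$

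The weights on $Q_0$ increase. The weight of $z^1$ falls by at most $4\zeta\xi^2$ per step, so it stays at least $1/4$. Since $a+b>0$ on $A\cup B$, an even step empties $B$ and puts the weights $-\gamma a_i$ on $A$, and an odd step restores the weights on $A\cup B$. By (12), all $\alpha^k$ lie in $\Lambda$.

With $x^k=Z\alpha^k$ we have

$$x^{k+2}-x^k=-\gamma\sum_Q(a_i+b_i)z^i,\tag{15}$$

so $e(x^{k+2})=e(x^k)$ by (13). The table gives

$$J:=e(x^1)-e(x^0)=\big(\tfrac83+O(\delta)\big)\gamma\xi^{-2}.$$

Define

$$f(x):=\zeta\xi\Big(a(x)+\frac{(e(x)-e(x^0))^2}{2J}\Big).$$

Its Hessian has norm $\frac34+O(\delta)\le1$. Its gradient at $x^k$ is $\zeta\xi\nabla a$ for even $k$ and $\zeta\xi\rho\nabla b$ for odd $k$.

*The line search.* We show that the algorithm generates (14). Let $k$ be even. After rescaling, the arc (4) is

$$\alpha_i(\theta)=\big(\alpha_i^k-\gamma\theta a_i+\gamma T(\theta)\big)_+,$$

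with $T$ concave and $T(0)=T(1)=0$. By (2), $T'(0)\le\bar a_{B\cup Q}\le2\delta^2$. None of the numbers $\alpha_i^k-\gamma a_i$ vanishes, so near $\theta=1$ the support is $A\cup Q$, and $T'(1)=\bar a_{A\cup Q}=-\delta^2/2+O(\delta^3)$. Thus on $[0,1]$

$$0\le T(\theta)\le\min\big\{2\delta^2\theta,\ (1-\theta)(\delta^2/2+O(\delta^3))\big\}.$$

It follows that, for $0<\theta\le1$, the support $S$ lies between $A\cup Q$ and $A\cup B\cup Q$. Moreover, $\alpha_i(\theta)/\gamma$ is

- equal to $\theta/2+O(\delta)$ on $A_1$,
- equal to $\big(\frac12-\frac32\theta+O(\delta)\big)_+$ on $B_1$,
- $O(\delta^2)$ on $A_2$, and at most $\delta^2(1-2\theta+O(\delta))_+$ on $B_2$.

In particular $S=A\cup Q$ for $3/5\le\theta\le1$. Summing the changes of the weights against $e_i$ gives

$$y(\theta):=\frac{e(Z\alpha(\theta))-e(x^0)}J=\frac{\theta+\min\{1,3\theta\}}2+O(\delta).$$

Inside each segment of the arc, $dg/d\theta=-\zeta\xi\gamma\,[a,a+ye]_S$. Let $\chi$ be the fraction of $B_1$ contained in $S$. Since $\bar a_S=O(\delta^2)$, only $z^1$, $A_1$ and $B_1$ contribute to the main term:

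$$\begin{aligned}\xi^2[a,a+ye]_S&=1+\tfrac43\big(-\tfrac12\big)\big(2y-\tfrac12\big)+\tfrac43\chi\cdot\tfrac32\big(\tfrac32-2y\big)+O(\delta)\\&=\tfrac43(1-y)+\chi(3-4y)+O(\delta).\end{aligned}$$

For $\theta\le3/5$ we have $y\le\frac45+O(\delta)$. If $\chi>0$, then $\theta\le\frac13+O(\delta)$, and so $y\le\frac23+O(\delta)$. Hence $g$ decreases strictly on $[0,3/5]$.

The interval $[3/5,1]$ belongs to a single segment, which extends beyond $\theta=1$. On this segment $y$ is not constant, so $g$ is a strictly convex quadratic. At $\theta=1$ we have $a+ye=\rho b$, and the derivative vanishes by (11). Thus the line search ends exactly at $\theta=1$.

For odd $k$ the same computation applies with $A$ and $B$ exchanged and with $b,-e$ in place of $a,e$. The factor $\rho$ affects only the error terms, and the final derivative vanishes by the second equation in (11).

*The error.* By (15),

$$f(x^k)-f(x^{k+2})=\zeta\xi\gamma\sum_Q(a_i+b_i)a_i\ge3\zeta^2\xi^2 .$$

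If $k\le1/(40\zeta\xi^2)$, at least $1/(60\zeta\xi^2)$ such double steps remain before $k_0$. Therefore $\Delta(\alpha^k)\ge\zeta/20>\varepsilon$. □

**Theorem 4** *Let $n\ge2$, $\phi\ge2$ and $m\ge C$. There is a density on $[-1,1]^n$, bounded by $\phi2^{-n}$, such that $m$ independent points drawn from it have the following property with probability at least $1-Cm^{-1/3}$. For every $0<\varepsilon\le1/25$ there are a convex quadratic $f$ with $L\le1$ and a starting point such that*

$$\Delta(\alpha^k)>\varepsilon\qquad\text{for all }k\le c\min\{m,(\phi m)^{2/3}\}/\varepsilon .$$

*For $\phi=2$ the distribution is within total variation distance $Cm^{-1/3}$ of the uniform one.*

*Proof* Take $\xi=2\delta^{-3}\max\{(\phi m)^{-1/3},m^{-1/2}\}$, which is at most $\delta^3$ for large $m$. The positions allowed for the five groups form disjoint boxes, each occupying a fraction at least $\delta^6\xi/2$ of the cube. Give each box a constant density, chosen so that the expected number of points in it is the prescribed size.

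Relative to the uniform density, these densities are at most $2\delta^{-9}\xi^{-3}/m\le\phi$. The boxes have total probability at most $5\delta^{-3}\xi^{-2}/m\le2\delta^3$. Spread the rest uniformly over $\{t\ge2\}$, which occupies the fraction $1-2\xi$ of the cube.

By Chebyshev's inequality, the group sizes are admissible except with probability $5\delta^{-6}\xi$. A suitable point $z^1$ is missing with probability at most $e^{-cm}$. Proposition 4 now gives the lower bound. For $\phi=2$, both $\xi$ and the probability of the boxes are $O(m^{-1/3})$. □

The choice $\phi=\sqrt m$ shows that the bound $O(m/\varepsilon)$ given by Theorem 1 for arbitrary point sets is also sharp. The last example shows that the improvement for random points is due to the line search.

**Example** (constant steps) Let the points be independent and uniform in the cube, and put $s_i=z^i_1$. With probability tending to one, each of the inequalities $s_i\ge3/4$ and $s_i\le-3/4$ holds for at least $m/10$ points. Let $\varepsilon\le1/25$, and iterate (4) with any fixed $\lambda>0$.

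If $\lambda\le80/m$, take $f=4\varepsilon x_1$ and start with all weight on a point with $s_j\ge3/4$. This weight falls by at most $8\lambda\varepsilon$ per step. Hence $\Delta(\alpha^k)\ge3\varepsilon$ for $k\le m/(1280\varepsilon)$.

If $\lambda>80/m$, take $f=x_1^2/2$ for $|x_1|\le1/2$ and $f=|x_1|/2-1/8$ otherwise. There are numbers $c_\pm\ge1/2$ for which the vectors $\alpha_i^\pm=\frac\lambda2(\pm s_i-c_\pm)_+$ belong to $\Lambda$. Substitution in (4), with $T=-\lambda c_\mp/2$, shows that the iteration exchanges $\alpha^+$ and $\alpha^-$. The error stays at least $1/8$ forever.

**Remark** In Theorem 4 the density depends on $m$, and the objective and starting point depend on the sample. For the exactly uniform distribution we have proved only the upper bound, and we do not know whether $2/3$ is the true exponent there. The counts quoted in section 1 grow by the factor $566/79\approx7.2$, close to $20^{2/3}\approx7.4$. Those runs used one objective and a very small tolerance, so our theorems do not predict this agreement.
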